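# A Short Proof of a Corrected Pareto Optimality Theorem for Streaming Unsupervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the streaming classification system of Basu, Gutstein, Lance and Shakkottai (2019), where unlabeled samples queue for noisy classifiers and leave once their labels are convincing enough. The main theorem of that paper says that, strictly inside the Pareto region, a max-weight algorithm aided by a learning oracle is accurate and has finite mean backlog. We give a short, self-contained analysis that assigns one price to each classifier and constructs no flow and no static policy. Under the original hypotheses we prove accuracy and sublinear mean backlog. We show that finite mean backlog is false if the oracle's failure probability is read unconditionally, and we prove it, with a bound of the claimed form, under either of two repairs. The first keeps the algorithm and requires a stretched-exponential failure probability. The second keeps the failure probability, reads it conditionally on the past, and retests waiting samples for departure.

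## 1. Introduction

Labels often come from people or trained models whose reliability nobody has measured. Asking more of them about a sample improves accuracy, but uses time that other samples need. Basu et al. (2019) model this tension as a queueing system with $K$ classes and $M$ classifiers. They call the sustainable pairs $(\lambda,\theta)$ of arrival rate and accuracy the Pareto region.

Their main result, Theorem 4.1, concerns a max-weight algorithm whose parameters come from an "$(\alpha,\beta)$ oracle". Suppose that $\theta$ exceeds every prior class probability and that $(1+\epsilon)(\lambda,\theta)$ is in the Pareto region. The theorem asserts that the algorithm has accuracy $\theta$ and time-average backlog

$$O\!\left(\frac{\max(\lambda^2,M^2)}{\epsilon\,\lambda_{\min}}\right),\tag{1}$$

where $\lambda_{\min}$ measures the rate of the rarest terminal label pattern. They prepare for it by tracking the posterior of all stored samples and by characterizing the region through a flow polytope.

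We argue with prices instead. The price of a classifier is the largest expected drop in queue length that it can offer a sample. Let $\Pi$ be the sum of the prices. Up to error terms, max-weight lowers the quadratic Lyapunov function by $\Pi$ in each round, while arrivals raise it by at most $\Pi/(1+\epsilon)$. No queue is longer than $\Pi$, so a large backlog forces a negative drift.

### 1.1. Our Contribution

1. We replace the flow characterization by a single price inequality, and obtain the posterior by one conditioning argument (Lemmas 3.1 and 3.2). No result of Basu et al. is used.

2. Under the original hypotheses we prove accuracy and sublinear mean backlog (Theorem 4.1(a)). With the oracle's guarantee read unconditionally, the mean backlog in round $\tau$ can be as large as $\tau/\mathrm{polylog}\,\tau$, so (1) needs a correction (Proposition 5.2).

3. We prove a bound of the form (1) for the unchanged algorithm when the oracle fails with stretched-exponentially small probability. We also prove it for all $\alpha,\beta>0$ when the guarantee holds conditionally on the past and waiting samples are retested (Theorem 4.1(b),(c)).

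Two limits should be stated plainly. For a conditional guarantee without retesting, we prove only accuracy and sublinear backlog. Also, the constant we obtain in (1) depends on $M/K$ and on the arrival variance, and without retesting it may depend on further parameters. Basu et al. do not specify their constant.

All proofs are in the appendix.

## 2. System Model

### 2.1. Samples and Labels

Samples are independent. Each has a hidden class $y$ with law $\mathbf p_g$, and one hidden label for each classifier. Given $y$, the labels are independent, and that of classifier $i$ has law $C_i(y,\cdot)$. We write $\Psi=(\mathbf p_g,\{C_i\})$.

The *tuple* $\ell$ of a sample records its revealed labels. A tuple *lacks* $i$ if the label of classifier $i$ is unrevealed, and then $\ell^{ik}$ denotes $\ell$ with that label set to $k$. The *blank* tuple $\emptyset$ lacks every label, and a *complete* tuple lacks none. Tuples of probability zero are discarded.

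For a sample conditioned to agree with $\ell$, let $acc(\ell,k)$ be the probability that its class is $k$. Let $P(k\mid i,\ell)$ be the probability that its label from classifier $i$ is $k$. Put $acc^*(\ell)=\max_k acc(\ell,k)$.

### 2.2. System Dynamics

The memory starts with finitely many blank samples. Each round has four stages.

**Scheduling:** Classifiers are matched to distinct samples that lack their labels, and may idle. Alternatively the round *explores*, sending one blank sample to all classifiers.

**Labeling:** The requested labels are revealed.

**Departure:** All complete samples, and any others that the policy chooses, leave with a final label.

**Arrival:** $N^\tau$ blank samples enter. These counts are i.i.d. copies of a variable $N\le\lambda_{\max}$ with mean $\lambda>0$, independent of the samples.

Let $Q_\ell(\tau)$ be the number of samples with tuple $\ell$ at the start of round $\tau$, and let $|Q(\tau)|$ be the total. We always have $|Q(\tau)|\le |Q(1)|+\lambda_{\max}\tau$.

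## 3. Pareto Region and Classifier Prices

### 3.1. Preliminaries and Definitions

**Causal Policy:** Decisions depend only on the observed history and on coins that are independent of the samples and arrivals. They may also use the model parameters.

**Stability:** A policy is *stable* if
$$\bar Q:=\limsup_{T\to\infty}\frac1T\sum_{\tau\le T}\mathbb E|Q(\tau)|<\infty .$$

**Threshold Accuracy:** A round is a *$\theta$-violation* if some incomplete sample departs with a final label whose posterior probability, given the history, is below $\theta$. A policy is *$\theta$-accurate* if the expected number of $\theta$-violations in $T$ rounds is $o(T)$.

**Pareto Region:** A pair $(\lambda,\theta)$ is *achievable* if some causal policy is stable and $\theta$-accurate for some bounded arrival law of mean $\lambda$. The Pareto region $\Lambda$ is the closure of the achievable pairs.

Definition 3.2 of Basu et al. also takes a convex hull, which cannot be intended. Every rate is achievable at threshold $|\mathbf p_g|_\infty$, and small rates are achievable at threshold 1. The hull would therefore contain every pair with $\theta<1$, contrary to their Theorem 3.6.

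### 3.2. Posterior Distribution of Samples

**Lemma 3.1.** *Under a causal policy, given the history at any stage, the samples are independent, and a sample with tuple $\ell$ has its prior law conditioned on agreeing with $\ell$.*

Thus $acc$ and $P$ are the correct conditional probabilities, however the samples have been routed.

### 3.3. The Price Inequalities

Fix $\theta>|\mathbf p_g|_\infty$. Call $\ell$ *terminal* if it is complete or $acc^*(\ell)>\theta$. The blank tuple is not terminal.

A *potential* is a nonnegative function $q$ on tuples that vanishes on complete tuples. The queue vector $Q(\tau)$ is an example. Define

$$w_q(i,\ell)=q(\ell)-\sum_kP(k\mid i,\ell)\,q(\ell^{ik}),\qquad 
\pi_i(q)=\max_{\ell\text{ lacking }i}\,w_q(i,\ell)^+,\qquad \Pi(q)=\sum_i\pi_i(q).$$

We call $\pi_i(q)$ the *price* of classifier $i$.

**Lemma 3.2.** *Let $q$ be a potential.*

*(a) For every $\ell$ we have $q(\ell)\le\Pi(q)$. Moreover, $\sum_\ell q(\ell)\le (K+1)^{M-1}\Pi(q)$.*

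*(b) If $(\lambda',\theta')\in\Lambda$ with $\theta'>\theta$, and $q$ vanishes on terminal tuples, then $\lambda' q(\emptyset)\le\Pi(q)$.*

**Remarks on Lemma 3.2:** Part (b) is all that we use about $\Lambda$. It also holds if $\Lambda$ is defined by the feasible flows of Basu et al. Such a flow gives rates $x_{i\ell}\ge0$ at which classifier $i$ serves tuples $\ell$ lacking $i$, with $\sum_\ell x_{i\ell}\le1$. Outflow is at least inflow at every non-terminal tuple. Multiplying these constraints by $q(\ell)$ and summing gives
$$\lambda'q(\emptyset)\le\sum_{i,\ell} x_{i\ell}\,w_q(i,\ell)\le\Pi(q).$$

## 4. Learning Aided Scheduling

### 4.1. Max-weight Matching

In round $\tau$ an oracle supplies estimates $\widehat{acc}$ and $\widehat P$, using the history and its own coins. Put $\eta_\tau=2/(\log\tau)^\alpha$.

**Algorithm 1** (Basu et al., 2019). In round $\tau$:

1. Toss a fresh coin with heads probability $(\log\tau)/\tau$. On heads, explore if a blank sample is present.
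2. If not exploring, use a matching of maximum total weight, breaking ties arbitrarily. Idling has weight 0. Matching $i$ to a sample with tuple $\ell$ has weight $Q_\ell(\tau)-\sum_k\widehat P(k\mid i,\ell)\,Q_{\ell^{ik}}(\tau)$.
3. Test each sample just labeled. If its tuple $\ell$ is complete or satisfies $\max_k\widehat{acc}(\ell,k)\ge\theta+\eta_\tau$, release it with a maximizing $k$.

**Retesting:** The estimates and the margin $\eta_\tau$ change with time. A sample may therefore reach a terminal tuple, fail the test, and stay in memory. We call a sample in memory with a terminal tuple *stranded*, and write $V(\tau)$ for their number at the start of round $\tau$. The algorithm *with retesting* applies step 3 to every sample in memory.

### 4.2. Analysis of Algorithm 1

**Oracles:** Let $\sigma(\tau)$ count the explorations before round $\tau$. An $(\alpha,\beta)$ oracle, with $\alpha,\beta>0$, uses $\sigma$ explored samples to estimate each quantity within $\sigma^{-\alpha}$, with probability at least $1-\sigma^{-\beta}$. The original definition does not say what this probability is conditioned on.

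For a given estimated quantity, let $G_\tau$ be the event that its error in round $\tau$ exceeds $\sigma(\tau)^{-\alpha}$. Requiring the stated bound for every quantity and every $\tau$, we call the oracle

- *plain* if $\mathbb P(G_\tau\mid\sigma(\tau))\le\sigma(\tau)^{-\beta}$;
- *fresh* if $\mathbb P(G_\tau\mid\text{history before round }\tau)\le\sigma(\tau)^{-\beta}$;
- *sharp* if $\beta>1/2$ and $\mathbb P(G_\tau,\ \sigma(\tau)=\sigma)\le c\,e^{-\sigma^\beta}$ for all $\sigma$, where $c$ is a constant.

The first two are the unconditional and conditional readings of the original definition.

**Theorem 4.1.** *Let $\theta>|\mathbf p_g|_\infty$ and $(1+\epsilon)(\lambda,\theta)\in\Lambda$ for some $\epsilon>0$. Put*
$$B=2M^2+\tfrac12\mathbb E N^2,\qquad \gamma=\frac{\epsilon}{(1+\epsilon)(K+1)^{M-1}} .$$
*Algorithm 1 satisfies the following.*

*(a) With any of the three oracles, with or without retesting, it is $\theta$-accurate and $\mathbb E|Q(\tau)|=o(\tau)$.*

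*(b) With a fresh or sharp oracle and retesting, $\bar Q\le B/\gamma$.*

*(c) With a sharp oracle and no retesting, $\bar Q\le(B+Mv)/\gamma$. Here $v<\infty$ depends only on $\Psi$, $\theta$, $|Q(1)|$, $\lambda_{\max}$, $\mathbb P(N\ge1)$ and the oracle's constants. If $\mathbb P(N=0)>0$, one can take $v=0$.*

**Remarks on Theorem 4.1:** These bounds have the form (1). Basu et al. define
$$\lambda_{\min}=\lambda\min_\ell\sum_k\mathbb P(y=k,\text{ the sample agrees with }\ell)\,p_g(k),$$
where $\ell$ ranges over tuples that are complete or have $acc^*(\ell)\ge(1+\epsilon)\theta$. Over the $K^M$ complete tuples these sums total at most 1, so $\lambda_{\min}\le\lambda K^{-M}$. Lemma 3.2(b), applied to the indicator of $\emptyset$, gives $(1+\epsilon)\lambda\le M$. Hence
$$\frac B\gamma\le\frac MK\,e^{M/K}\cdot\frac{2M^2+\frac12\lambda^2+\frac12\operatorname{Var}N}{\epsilon\,\lambda_{\min}} .$$
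The bound $B/\gamma$ itself does not deteriorate as $\lambda_{\min}\to0$.

All three parts follow from one drift inequality. Call round $\tau$ *faulty*, and write $F_\tau$ for this event, if some estimate has error greater than $\eta_\tau$. Let $\xi_\tau=1$ if the round is faulty or explores, and $\xi_\tau=\eta_\tau$ otherwise. Let $L(\tau)=\frac12\sum_\ell Q_\ell(\tau)^2$.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, with or without retesting, for every $\tau\ge2$,*
$$\mathbb E[L(\tau+1)-L(\tau)]\le B-\gamma\,\mathbb E|Q(\tau)|+2M\,\mathbb E\big[\xi_\tau|Q(\tau)|\big]+M\,\mathbb EV(\tau).\tag{2}$$

## 5. Learning from Exploration

The oracle's guarantee enters only through the following estimates.

**Lemma 5.1.** *Under Algorithm 1, with or without retesting:*

*(i) for all three oracles, $\mathbb P(F_\tau)\to0$;*

*(ii) for a sharp oracle, $\mathbb P(F_\tau)=O(\tau^{-2})$;*

*(iii) for a fresh or sharp oracle, $\mathbb E[\mathbf 1_{F_\tau}|Q(\tau)|]=o(1+\mathbb E|Q(\tau)|)$.*

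**Sharp Oracles:** Explored samples are blank when chosen, so they are i.i.d. by Lemma 3.1. Consider an estimator that, from $\sigma$ such samples, errs by more than $x$ with probability $O(e^{-c'\sigma x^2})$ for small $x$. It is sharp for every $\alpha<1/4$. The sample complexity that Basu et al. quote from Zhang et al. (2014) has this form.

**Plain Oracles:** A plain oracle may keep the same wrong answer for a long time, so its failures can coincide with long queues.

**Proposition 5.2.** *For all $\alpha,\beta>0$ there are an instance satisfying the hypotheses of Theorem 4.1, with $\lambda_{\min}>0$, and a plain oracle for which*
$$\mathbb E|Q(\tau)|\ge\frac{\tau-1}{2\,(2\log^2\tau)^{\beta}}\qquad(\tau\ge3),$$
*with or without retesting. In particular, $\bar Q=\infty$.*

## 6. Related Work

The streaming model, the algorithm and the theorem we correct are due to Basu et al. (2019), building on Dawid & Skene (1979). Lemma 3.1 is their Lemma 3.4. We have seen only their main text, not their supplement, and our comparison is with the route laid out there. Massoulié & Xu (2016) and Shah et al. (2017) also route tasks of uncertain type to experts. The latter prove stability of backpressure by passing from flow equations to a static randomized policy, a step that we avoid.

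Our ingredients are classical. Max-weight, the quadratic Lyapunov function and the telescoping of queue differences along a route go back to Tassiulas & Ephremides (1992); see also Awerbuch & Leighton (1993). Summing the drift to bound the mean backlog follows Neely et al. (2005). Lemma 3.2(b) is a form of weak duality, and the view of queue lengths as dual variables is developed by Huang & Neely (2009). The proof of Lemma 3.1 is the rectangle argument familiar from communication complexity (Kushilevitz & Nisan, 1997).

Krishnasamy et al. (2018) combine max-weight with exploration at a rate of order $(\log\tau)/\tau$. Guo et al. (2026) use classifier prices to optimize routing rules that do not observe the queues.

## Appendix: Proofs

### A. Proof of Lemma 3.1

Condition on the arrival counts and all coins, which are independent of the samples. The policy then decides what to read next as a function of what it has already read. So a possible history occurs exactly when every label recorded in it has the recorded value, that is, when each sample agrees with its tuple.

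This event is an intersection of one event per sample. The samples are independent, so conditioning on it conditions each sample separately. The resulting law depends only on the tuples, and is therefore unchanged by averaging over the counts and coins. ∎

### B. Proof of Lemma 3.2

**(a)** If $\ell$ lacks $i$, then $q(\ell)\le\pi_i(q)+\sum_kP(k\mid i,\ell)q(\ell^{ik})$. Since $q$ vanishes on complete tuples, induction on the number of lacking labels gives
$$q(\ell)\le\sum_{i:\ \ell\text{ lacks }i}\pi_i(q).$$
This proves the first claim. For the second, sum over $\ell$ and note that at most $(K+1)^{M-1}$ tuples lack a given $i$.

**(b)** By passing to a limit, we may assume that $(\lambda',\theta')$ is achievable. Run a policy that achieves it, let $\lambda'_{\max}$ bound its arrivals, and follow $\Phi(\tau)=\sum_\ell q(\ell)Q_\ell(\tau)$.

In each round, arrivals raise $\Phi$ by $\lambda'q(\emptyset)$ in expectation. Labeling lowers it by at most $\Pi(q)$ in expectation, by Lemma 3.1 for a matching and by (a) for an exploration. Terminal departures do not change it. If $D_T$ counts the non-terminal departures in the first $T$ rounds, then
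$$\mathbb E\Phi(T+1)\ge T\big(\lambda'q(\emptyset)-\Pi(q)\big)-\|q\|_\infty\,\mathbb ED_T .$$
Stability keeps the left side bounded along a subsequence. It therefore suffices to show that $\mathbb ED_T=o(T)$.

Fix an integer $R\ge1$. At most $R^{-1}\sum_{\tau\le T}|Q(\tau)|$ samples spend more than $R$ of the first $T$ rounds in memory. Of the other samples, at most $R\lambda'_{\max}+|Q(1)|$ can depart in any one round. A non-terminal departure has posterior accuracy at most $\theta<\theta'$ by Lemma 3.1. It thus occurs in a $\theta'$-violation, and the expected number of these is $o(T)$. Hence $\limsup_T \mathbb ED_T/T\le\bar Q/R$. Let $R\to\infty$. ∎

### C. Proof of Lemma 4.2

Write $Q=Q(\tau)$, $V=V(\tau)$ and $\Pi=\Pi(Q)$. Let $W$ be the sum of the true weights $w_Q(i,\ell)$ over the chosen matching, with $W=0$ if the round explores.

**Expanding the square:** Let $\Delta$ be the change that labeling and arrivals make to the counts of incomplete tuples. Departures only shorten queues, so $0\le Q(\tau+1)\le Q+\Delta$. At most $M$ samples leave their tuples, at most $M$ enter non-blank tuples, and $N^\tau$ enter the blank one. Hence $\|\Delta\|_2^2\le2M^2+(N^\tau)^2$.

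By Lemma 3.1, the mean of $\langle Q,\Delta\rangle$ given the history through scheduling is at most $\lambda Q_\emptyset-W$. Therefore
$$\mathbb E[L(\tau+1)-L(\tau)]\le M^2+\tfrac12\mathbb EN^2+\mathbb E[\lambda Q_\emptyset-W].\tag{3}$$

**The matching earns the prices:** We claim that
$$W\ge\Pi-M^2-2M\xi_\tau|Q|.\tag{4}$$
Every true weight lies in $[-|Q|,|Q|]$, so (4) holds if the round is faulty or explores.

Otherwise, consider the classifiers with $\pi_i(Q)\ge M$. A tuple attaining such a price holds at least $M$ samples, so these classifiers can all earn their prices on distinct samples. Idling the others gives a matching of true weight at least $\Pi-M^2$. Each estimated edge weight is within $\eta_\tau|Q|$ of the true one. Maximizing the estimated weight therefore loses at most $2M\eta_\tau|Q|$, which proves (4).

**The prices cover the arrivals:** Let $q$ be $Q$ with its terminal entries set to zero. Then $q(\emptyset)=Q_\emptyset$ and $\pi_i(q)\le\pi_i(Q)+V$. Lemma 3.2(b) gives $(1+\epsilon)\lambda Q_\emptyset\le\Pi+MV$. Together with Lemma 3.2(a), this yields
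$$\lambda Q_\emptyset-\Pi\le-\frac{\epsilon}{1+\epsilon}\Pi+MV\le-\gamma|Q|+MV.\tag{5}$$

Substituting (4) and (5) into (3) proves (2). ∎

### D. Proof of Lemma 5.1

Let $\rho=\mathbb P(N\ge1)>0$. Round $t\ge2$ explores whenever its coin shows heads and $N^{t-1}\ge1$. These events are independent, and the expected number of them before round $\tau$ is asymptotic to $\frac\rho2\log^2\tau$. With $s_\tau=\frac\rho4\log^2\tau$, the Chernoff bound gives
$$\mathbb P(\sigma(\tau)<s_\tau)\le e^{-\Omega(\log^2\tau)}=O(\tau^{-2}).$$

For large $\tau$ we have $s_\tau^{-\alpha}\le\eta_\tau$. On $\{\sigma(\tau)\ge s_\tau\}$, a fault therefore requires $G_\tau$ for one of the finitely many estimated quantities. The probability of this is

- $O(s_\tau^{-\beta})$ for a plain oracle;
- $O(s_\tau^{-\beta})$ conditionally on $Q(\tau)$ for a fresh oracle;
- $O\big(\sum_{\sigma\ge s_\tau}e^{-\sigma^\beta}\big)=O(\tau^{-2})$ for a sharp oracle, since $\beta>1/2$.

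This proves (i) and (ii). It also proves (iii), because $|Q(\tau)|=O(\tau)$ makes events of probability $O(\tau^{-2})$ contribute $o(1)$. ∎

### E. Proof of Theorem 4.1

**Stranded samples:** Choose $\tau_0\ge2$ so that $acc^*(\ell)\ge\theta+2\eta_{\tau_0}$ for every incomplete terminal $\ell$. In a non-faulty round $\tau\ge\tau_0$, every tested sample with a terminal tuple departs. So for $\tau\ge\tau_0$,
$$V(\tau+1)\le V(\tau)+M\mathbf 1_{F_\tau},\qquad\text{and with retesting}\quad V(\tau+1)\le\mathbf 1_{F_\tau}|Q(\tau)|.\tag{6}$$

**Part (a):** In a non-faulty round, an incomplete sample released with label $k$ has $acc(\ell,k)\ge\widehat{acc}(\ell,k)-\eta_\tau\ge\theta$. By Lemma 3.1, every $\theta$-violation is therefore faulty. Lemma 5.1(i) now gives $\theta$-accuracy.

The same lemma gives $\mathbb E\xi_\tau\to0$ and, through (6), $\mathbb EV(\tau)=o(\tau)$. The right side of (2) is thus at most $o(\tau)$. Summing gives $\mathbb EL(T)=o(T^2)$, and Cauchy–Schwarz gives $\mathbb E|Q(T)|=o(T)$.

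**Parts (b) and (c):** The exploration coin is independent of $Q(\tau)$. Lemma 5.1(iii) therefore gives $\mathbb E[\xi_\tau|Q(\tau)|]=o(1+\mathbb E|Q(\tau)|)$. Put $S_T=\sum_{\tau\le T}\mathbb E|Q(\tau)|$. Summing (2) and using $L\ge0$,
$$\gamma S_T\le BT+M\sum_{\tau\le T}\mathbb EV(\tau)+o(T+S_T).\tag{7}$$

With retesting, (6) and Lemma 5.1(iii) show that the middle term is also $o(T+S_T)$. This proves (b).

Without retesting, (6) bounds every $V(\tau)$ by
$$V^*=|Q(1)|+\lambda_{\max}\tau_0+M\sum_{t\ge\tau_0}\mathbf 1_{F_t}.$$
For a sharp oracle, Lemma 5.1(ii) and its proof bound $\mathbb EV^*$ by a finite $v$ depending only on the listed parameters. Now (7) gives $\bar Q\le(B+Mv)/\gamma$.

**The last sentence of (c):** Suppose that $\mathbb P(N=0)>0$. Since $\bar Q<\infty$, Fatou's lemma shows that almost surely there is an integer $R$ with $|Q(\tau)|\le R$ infinitely often. Each such visit is followed by $MR$ rounds without arrivals with conditional probability $\mathbb P(N=0)^{MR}>0$. By the conditional Borel–Cantelli lemma, this happens infinitely often.

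Almost surely only finitely many rounds are faulty. Take such a stretch so late that it follows $\tau_0$ and the last faulty round, and that $\eta_\tau R<1/M$ throughout. While the memory is nonempty, Lemma 3.2(a) gives $\Pi(Q)\ge1$. Some edge then has true weight at least $1/M$, and hence positive estimated weight. So each round reveals a label, and the memory empties within the stretch.

By (6), $V(\tau)=0$ from then on. Dominated convergence gives $\mathbb EV(\tau)\to0$, and (7) gives $\bar Q\le B/\gamma$. ∎

### F. Proof of Proposition 5.2

Take two equally likely classes and three classifiers, each correct with probability $0.9$ on either class. Let $N\equiv2$, $\theta=0.6$ and $\epsilon=1/4$. The pair $(2.5,0.75)$ is achievable: with two or three arrivals per round, give each sample one label and release it. All tuples have positive probability, so $\lambda_{\min}>0$.

The oracle draws $U$ uniformly from $[0,1]$, once. It reports $\widehat{acc}\equiv1/2$ while $U\le\sigma(\tau)^{-\beta}$, and all its other answers are exact. A blank sample is present in every round after the first, so $\sigma(\tau)$ depends only on the exploration coins. It is independent of $U$, and the oracle is plain.

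Since $\mathbb E\sigma(\tau)\le\log^2\tau$, Markov's inequality gives $\sigma(\tau)\le2\log^2\tau$ with probability at least $1/2$. So with probability at least $\frac12(2\log^2\tau)^{-\beta}$, the oracle has reported $\widehat{acc}\equiv1/2$ in every round before $\tau$.

On that event only complete samples have departed. There are at most $\tau-1$ of them, because each needs the first classifier. Meanwhile $2(\tau-1)$ samples have arrived, so $|Q(\tau)|\ge\tau-1$. ∎
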